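\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Hash}{\textsc{Hash}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\can}{\operatorname{can}}
\newcommand{\multiset}[1]{\{\!\!\{#1\}\!\!\}}

\title{Provably complete temporal graph networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expressive power of temporal graph networks (TGNs) has been raised one Weisfeiler-Leman variant at a time, and each variant confuses some non-isomorphic inputs. We ask what it costs to remove all such failures. Call a TGN \emph{complete} if two links receive the same embedding exactly when their causal pasts are isomorphic. We construct COIN, a memory module that is updated only at the endpoints of events and is complete, with high probability, on \emph{every} temporal graph. Events may be simultaneous in any pattern, and timestamps may be hidden from the model. COIN processes $m$ events and queries on $n$ nodes in time $O(m\log c)+f(n)$, where $c\le n$ bounds the number of simultaneous events at a node and $f$ is quasipolynomial. The cost of graph isomorphism is thus paid a bounded number of times, however long the stream is. Each node stores $O(n\log n)$ words. With a larger $f$, $O(n)$ words suffice, and this is optimal.

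If no node has two identical simultaneous events, the one-time cost falls to $O(n)$ per distinct pair of interacting or queried nodes, which is essentially optimal under the $k$-Cycle hypothesis. On such streams, scalar positional features with a sine update are already complete, whereas no time-invariant linear update of fixed dimension is.
\end{abstract}

\section{Introduction}

A temporal graph network (TGN) reads a stream of interactions and, on request, embeds a candidate link. Many architectures for long streams keep a memory at each node and touch only the two endpoints when an event arrives \cite{jodie,tgn}. Souza, Mesquita, Kaski and Garg \cite{pint} studied what such models can distinguish. They bounded message-passing TGNs (MP-TGNs) by a temporal Weisfeiler-Leman (WL) test and showed them to be incomparable with causal anonymous walks (CAW) \cite{caw}. They then subsumed both with PINT, whose relative positional features count temporal walks, and gave links that PINT still does not separate.

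Later work added higher-order tests \cite{hope}, message passing on event graphs \cite{heeg}, and motif features \cite{motif}. No WL test of fixed order is complete, however, even when all events share one timestamp \cite{cfi}. Full expressive power is available in principle by handing the accumulated history to a maximally expressive static model \cite{gao}, but this solves an isomorphism problem for every prediction. Three questions remain. Can a memory that never revisits old events separate everything that reaches it? How much must it store? Must the extra power be paid for at every event?

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Model & Complete on & Total time & Memory per node\\
\midrule
MP-TGN memory \cite{tgn} & neither class & $O(m)$ & $O(1)$ numbers\\
PINT features \cite{pint} & neither class & $O(dnm)$ & $O(dn)$ numbers\\
\midrule
COIN (Thm.~\ref{thm:main}) & all graphs & $O(m\log c)+2^{(\log n)^{O(1)}}$ & $O(n\log n)$ words\\
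COIN, compressed (Thm.~\ref{thm:main}) & all graphs & $O(m\log c)+f(n)$ & $O(n)$ words\\
List features (Thm.~\ref{thm:list}) & tie-free graphs & $O(m\log c+np)$ & $O(n)$ words\\
Sine features (Thm.~\ref{thm:sine}) & tie-free graphs & $O(nm)$ & $n$ reals\\
\bottomrule
\end{tabular}
\caption{Overview. There are $n$ nodes, $m$ events and queries, and $p$ distinct node pairs among them. A memory update has at most $c$ inputs, and $d$ is the dimension of PINT's features. Theorem~\ref{thm:lower} gives lower bounds.}
\label{tab:summary}
\end{table}

We answer these questions (Table~\ref{tab:summary}). The information that can reach a memory forms a directed acyclic graph (DAG), its \emph{causal past}. Standard memories see only the tree obtained by unfolding this DAG. Our network, COIN (\emph{\textbf{co}mplete \textbf{in}cremental temporal graph net}), determines the DAG itself up to isomorphism. It rests on three observations. First, all that later updates need to know about a past is a fingerprint and the way its symmetries act on pairs of nodes. Second, these symmetries can only shrink as a node learns more, so they change a bounded number of times. Third, an update that preserves them can be recognized and fingerprinted by counting its inputs. Apart from $O(n^3\log n)$ exceptional steps, COIN therefore does little more than a plain memory: it sorts its inputs and hashes them.

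Two features of the setting matter. Simultaneous events can encode any static graph, so the problem contains graph isomorphism. Also, we never rely on timestamps to identify events. A model that sees distinct timestamps can use them as identifiers, but then a pattern never looks the same when it recurs. Our results hold whether timestamps are shown or hidden.

\textbf{Contributions.}
\begin{itemize}
\item We identify two obstacles to completeness: linear positional updates, and deterministic per-node features in the presence of ties (Section~\ref{sec:limits}).
\item We give a complete local memory for all temporal graphs whose isomorphism cost does not grow with the number of events. With one extra global memory, it separates all non-isomorphic links of the entire temporal graph. For tie-free streams we give a faster version and a neural one (Section~\ref{sec:coin}).
\item We prove a matching lower bound on memory and give evidence that the one-time costs are unavoidable (Section~\ref{sec:lower}).
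\end{itemize}

\section{Preliminaries}

\paragraph{Temporal graphs.} The nodes are $[n]=\{1,\dots,n\}$, and node $a$ has a feature $x_a$. In an \emph{event} $(u,v,t)$ with $u\neq v$, node $u$ reads $v$ with feature $e_{uv}(t)$, and $v$ reads $u$ with feature $e_{vu}(t)$. There is at most one event per pair and time. As in \cite{pint}, features come from countable sets, which we identify with the positive integers. Time enters a model only through the features, which may contain the timestamp, a coarsened gap, or nothing. Our upper bounds also allow \emph{one-way} events, in which only $u$ reads $v$. Our negative results use only undirected events, and hold both for constant features and for features equal to the timestamps.

\paragraph{Causal pasts.} The \emph{state} $(u,i)$ is node $u$ right after the $i$-th time at which it reads something, and $(u,0)$ is its initial state. A state $s=(u,i)$ created at time $t$ has the following labeled \emph{inputs}:
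\begin{itemize}[noitemsep]
\item its predecessor $s_0=(u,i-1)$, with label $0$;
\item for each $v$ that $u$ reads at time $t$, the last state of $v$ before $t$, with label $e_{uv}(t)$.
\end{itemize}
A \emph{query} $q=(u,v,t)$, with $u\ne v$, has two inputs: the last states of $u$ and $v$ before $t$, with labels $0$ and $1$. We regard it as a hypothetical next state of $u$ that nobody reads.

\begin{definition}[Causal past]
Draw a labeled arc from each state to each of its inputs. The \emph{past} $P(s)$ is the DAG reachable from $s$, and $V(s)$ is the set of nodes with a state in it. An \emph{isomorphism} $P(s)\to P(s')$ is a bijection $\pi:V(s)\to V(s')$ that preserves node features and for which $(a,i)\mapsto(\pi(a),i)$ is an isomorphism of labeled DAGs. We write $\Aut(s)\le\Sym(V(s))$ for the automorphism group of $P(s)$.
\end{definition}

Following $0$-arcs from a state reveals its node and its index, so this is ordinary isomorphism of labeled DAGs. Unfolding $P(s)$ into a tree forgets which branches meet. When features include timestamps, that tree carries the same information as the monotone temporal computation tree of \cite{pint}.

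A temporal graph is \emph{tie-free} if no state has two inputs with the same label. Events on disjoint pairs may still be simultaneous.

\paragraph{Local TGNs.} In a \emph{local TGN}, the memory of a state is computed from its node and the labeled memories of its inputs. The embedding $h(q)$ of a query is computed from the memories of its two inputs, and may leave a cache entry at $u$. Memories may use node names as array indices, as PINT does. All nodes share read-only random parameters, drawn independently of the data.

\begin{definition}[Completeness]
A TGN is \emph{complete with error $\delta$} on a class of temporal graphs if the following holds for any two streams of events and queries from the class, processed separately with the same parameters. With probability at least $1-\delta$, all queries $q,q'$ of these streams satisfy
\[
h(q)=h(q')\iff P(q)\cong P(q').
\]
\end{definition}

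\paragraph{Cost model.} A stream has at most $n$ nodes and at most $m\ge n$ events and queries, given in temporal order. It involves $p$ distinct ordered pairs $(u,v)$, and each state has at most $c$ inputs, where $2\le c\le n$. A word has $\Theta(\log(nm/\delta))$ bits and can hold a feature. \Hash{} is a shared random function from strings to words, evaluated in time linear in its input. Appendix~\ref{ap:main} replaces it by explicit polynomial fingerprints. Memory bounds count what is kept between updates.

\section{The limits of existing TGNs}\label{sec:limits}

We first explain why causal pasts are the right target, and then why existing designs miss it. All proofs are in Appendix~\ref{ap:proofs}.

\subsection{A ceiling on expressive power}

Nothing outside $P(q)$ can reach a query through memory updates. A complete local TGN is therefore as expressive as any memory that ignores node names. Message passing at query time fits the same picture. To model $L$ layers, append $L$ rounds in which each node $u$ reads all its earlier partners $v$. Use a new kind of label, listing the pairs $(i,e)$ for which $(u,i)$ read $v$ with feature $e$. We call the past of the query in this extended graph its \emph{$L$-layer past}.

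\begin{proposition}[Pasts bound existing models]\label{prop:ceiling}
Let the features include the timestamps. CAW cannot separate two synchronous queries with isomorphic pasts. No $L$-layer MP-TGN or PINT can separate two synchronous queries with isomorphic $L$-layer pasts.
\end{proposition}

The extended graph is again a temporal graph, and it is tie-free if the original is. So any complete memory, run for $L$ more rounds, reaches the $L$-layer ceiling. From now on we concentrate on memory.

\subsection{Linear positional features}

PINT stores a vector $r_{a\to u}\in\mathbb R^d$ for each pair of nodes. Initially $r_{a\to a}=r_0$ and all other vectors vanish. An event $(u,v,t)$ performs
\begin{equation}\label{eq:linear}
r^+_{a\to u}=A\,r_{a\to u}+B\,r_{a\to v}
\end{equation}
and the symmetric update at $v$, where $A$ is the identity and $B$ is a shift matrix. Learning $A$ and $B$ does not make these features complete. Neither does reading them at all nodes and adding a node memory.

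\begin{proposition}[Limitations of linear updates]\label{prop:linear}
For all $d$ and $L$ there are two tie-free temporal graphs, each with a query $(u,v,t)$, whose pasts are not isomorphic although:
\begin{enumerate}[noitemsep]
\item the two pasts have isomorphic unfoldings;
\item the multisets $\multiset{(r_{a\to u},r_{a\to v}):a\in[n]}$ agree for all $A,B\in\mathbb R^{d\times d}$ and $r_0\in\mathbb R^d$;
\item every $L$-layer PINT with $d$-dimensional features gives both queries the same embedding.
\end{enumerate}
\end{proposition}

\subsection{Simultaneous events}

A nonlinearity removes this obstacle on tie-free graphs (Theorem~\ref{thm:sine}). Ties create a second one, which no choice of update function removes.

\begin{proposition}[Limitations of equivariant features]\label{prop:ties}
Suppose the memory of a state $s$ consists of one vector and a family of vectors $(r_{a\to s})_{a\in[n]}$, of any dimension. Suppose also that it is a deterministic function of $P(s)$ and is equivariant under renaming nodes. Then the TGN is not complete on temporal graphs with ten nodes.
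\end{proposition}

\section{Complete incremental temporal graph net}\label{sec:coin}

A past is the union of the pasts of its inputs. Its isomorphism type depends on their types and on how they overlap.

\begin{lemma}[Gluing]\label{lem:glue}
Let $s,s'$ be non-initial. A bijection $\pi:V(s)\to V(s')$ is an isomorphism $P(s)\to P(s')$ if and only if there is a label-preserving bijection $y\mapsto y'$ between their inputs such that $\pi$ restricts to an isomorphism $P(y)\to P(y')$ for every $y$.
\end{lemma}

Call a non-initial state $s$ \emph{quiet} if $V(s)=V(s_0)$ and $\Aut(s)=\Aut(s_0)$, and \emph{critical} otherwise. A quiet state may bring arbitrarily many new events into the past, but it adds no node and breaks no symmetry.

\begin{lemma}[Critical states are rare]\label{lem:rare}
In any temporal graph, each node has at most $n+\log_2 n!$ critical states.
\end{lemma}

\paragraph{Memory.} COIN keeps for each current state $s$ a fingerprint $h(s)$ and a \emph{summary} $C(s)$, which is a coloring of $V(s)\times V(s)$. It maintains two invariants, for states $s,s'$ of the same or of different streams:
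\begin{enumerate}[label=(I\arabic*),noitemsep]
\item $h(s)=h(s')$ if and only if $P(s)\cong P(s')$.
\item If $P(s)\cong P(s')$, then $C(s)(a,b)=C(s')(a',b')$ if and only if some isomorphism maps $(a,b)$ to $(a',b')$.
\end{enumerate}
For an initial state $s=(a,0)$ we set $h(s)=\Hash(\texttt{init},x_a)$ and $C(s)(a,a)=(1,1)$.

\paragraph{Edge embeddings.} The \emph{overlay} of two states $s,y$ is the set $V(s)\cup V(y)$ with the two partial colorings $C(s)$ and $C(y)$. Writing $\can$ for a canonical form, let $\gamma(s,y)$ be the hash of $\can$ of the overlay. A query with inputs $s,y$ receives the embedding
\begin{equation}\label{eq:query}
h(q)=\Hash\big(\texttt{query},\,h(s),\,h(y),\,\gamma(s,y)\big).
\end{equation}
If $V(y)\subseteq V(s)$, let $o(s,y)$ be the number of distinct images of $C(y)$ under the color-preserving permutations of $C(s)$. We set $o(s,y)=\infty$ if this number exceeds $n$ or if $V(y)\not\subseteq V(s)$. Both $\gamma$ and $o$ depend only on the two summaries. Node $u$ \emph{caches} them for each partner $v$, and recomputes them only if one of the two summaries has been replaced.

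\paragraph{Memory update.} To create a state $s$, give each input $y\ne s_0$ with label $e$ the \emph{key} $(e,h(y),\gamma(s_0,y))$. Sort the keys and test the following condition:
\begin{equation}\label{eq:test}
\text{for every input $y\neq s_0$, exactly $o(s_0,y)$ inputs have the same key as $y$.}
\end{equation}
If the test succeeds, keep the summary and set
\begin{equation}\label{eq:quiet}
C(s)=C(s_0),\qquad h(s)=\Hash\big(\texttt{quiet},\,h(s_0),\,\text{sorted keys}\big).
\end{equation}

If it fails, build a structure $X(s)$ whose elements are the nodes in $V(s)$ and the inputs of $s$, including $s_0$. Let $\Lambda(s)$ be the sorted list of the pairs (label of $y$, $h(y)$) over all inputs $y$. Color each input by the rank of its pair among the distinct entries of $\Lambda(s)$. For $a,b\in V(y)$, give the triple $(y,a,b)$ the color $C(y)(a,b)$. The size of $X(s)$ is polynomial in $n$, whatever the size of $P(s)$. A canonical labeling of $X(s)$ orders $V(s)$ and so gives a bijection $\kappa:V(s)\to[|V(s)|]$. With $G$ the group induced on $V(s)$ by the automorphisms of $X(s)$, set
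\begin{equation}\label{eq:critical}
C(s)(a,b)=\min_{g\in G}\big(\kappa(ga),\kappa(gb)\big),\qquad
h(s)=\Hash\big(\texttt{critical},\,\Lambda(s),\,\can X(s)\big).
\end{equation}

\begin{lemma}[Correctness]\label{lem:correct}
Suppose \Hash{} has no collision among the strings hashed in two runs. Then test~\eqref{eq:test} succeeds exactly at the quiet states, (I1) and (I2) hold, and two queries have equal embeddings exactly when their pasts are isomorphic.
\end{lemma}

\paragraph{Relative positional features.} A summary need not be stored as an $n\times n$ table. There are $K=O(\log n)$ elements $g_1,\dots,g_K$ of $G$ that generate a group with the same orbits on pairs as $G$. The vectors
\begin{equation}\label{eq:features}
r_{a\to s}=\big(\kappa(a),\kappa(g_1a),\dots,\kappa(g_Ka)\big),\qquad a\in V(s),
\end{equation}
then determine $C(s)$. These have the same shape as PINT's features. They escape Proposition~\ref{prop:ties} because the choice of $\kappa$ and the $g_i$ breaks symmetry. That choice has no effect on the embeddings.

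\begin{theorem}[Completeness on all temporal graphs]\label{thm:main}
COIN is a local TGN that is complete with error $\delta$ on all temporal graphs. It stores $O(n\log n)$ words per node and runs in expected total time
\[
O(m\log c)+2^{(\log n)^{O(1)}}.
\]
The second term covers initialization and $O(pn\log n)$ exceptional steps, each of which reduces in polynomial time to canonical labeling of graphs with $n^{O(1)}$ vertices. If this term is replaced by a larger function of $n$ alone, then $O(n)$ words per node suffice.
\end{theorem}

\paragraph{Beyond the causal past.} Souza et al.\ consider the entire graph $\mathcal G(t)$ of events before $t$, with isomorphisms that preserve features and timestamps. One additional node, which observes all others, brings this within reach without any message-passing layer.

\begin{corollary}[Completeness for the entire history]\label{cor:global}
Let timestamps be positive integers that fit in a word. With one additional global memory of $O(n^2)$ words, link embeddings can be maintained on all temporal graphs in expected total time $O(m\log n)+2^{(\log n)^{O(1)}}$, with the following guarantee. For any two streams, with probability at least $1-\delta$, queries $(u,v,t)$ and $(u',v',t')$ receive equal embeddings exactly when some isomorphism $\mathcal G(t)\to\mathcal G'(t')$ maps $(u,v)$ to $(u',v')$.
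\end{corollary}

These embeddings separate every pair of synchronous links that any isomorphism-invariant model separates. This includes PINT of any depth and the dynamic WL tests of \cite{hope} of any order.

\paragraph{Tie-free graphs.} Without ties, no canonical labeling routine is needed. Each node keeps a list of the nodes in its past. The list of $(a,0)$ is $(a)$. The list of $s$ is that of $s_0$, extended by scanning the lists of the other inputs in order of label and appending every node not yet present. Let $r_{a\to s}$ now be the position of $a$ in the list of $s$. Each such feature is written once and never changes. With shared random elements $\xi_i,\zeta_j$ of a prime field of word size, put
\begin{align}
\gamma(s,y)&=\sum_{a\in V(s)\cap V(y)}\xi_{r_{a\to s}}\,\zeta_{r_{a\to y}},\label{eq:gamma}\\
h(s)&=\Hash\Big(\texttt{state},\,h(s_0),\,\big(e,h(y),\gamma(s,y)\big)_{y\ne s_0}\Big),\label{eq:list}
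\end{align}
where the inputs $y$ are listed in order of their labels $e$. Initial fingerprints and Eq.~\eqref{eq:query} are unchanged.

\begin{theorem}[Completeness on tie-free graphs]\label{thm:list}
This local TGN is complete with error $\delta$ on tie-free temporal graphs. It stores $O(n)$ words per node and runs in total time $O(m\log c+np)$.
\end{theorem}

PINT's features cost up to $\Theta(dn)$ for every event. Here the cost $O(n)$ is paid once per pair.

\paragraph{A neural version.} Completeness on tie-free graphs does not need hashing either. It is enough to take $d=1$ in Eq.~\eqref{eq:linear} and apply a sine. Take a real parameter $\eta_x$ for each node feature and $\theta_e$ for each label $e\ge0$. Set $r_{a\to(a,0)}=\sin\eta_{x_a}$, set $r_{a\to(b,0)}=0$ for $b\neq a$, and define
\begin{equation}\label{eq:sine}
r_{a\to s}=\sin\Big(\sum_{\text{inputs $y$ of $s$, with label $e$}}\theta_e\,r_{a\to y}\Big),\qquad h(q)=\sum_a r_{a\to q}.
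\end{equation}

\begin{theorem}[Completeness of sine features]\label{thm:sine}
Draw the parameters independently from distributions with densities. Almost surely, $h(q)=h(q')\iff P(q)\cong P(q')$ holds simultaneously for all queries of all tie-free temporal graphs, of every size.
\end{theorem}

On unattributed streams this network has three parameters, $\eta_1$, $\theta_0$ and $\theta_1$.

\paragraph{What completeness does not give.} As in \cite{pint}, our notion of power is separation. Fingerprints do not place similar pasts close together, and Theorem~\ref{thm:sine} assumes exact real arithmetic. The bound of Theorem~\ref{thm:main} is amortized: a single exceptional step can be slow, and the first term is guaranteed to dominate only on very long streams. The extra rounds that model $L$ layers must be rerun for each query and are not covered by this bound. We make no claim about accuracy on benchmarks.

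\section{The cost of completeness}\label{sec:lower}

The \emph{$k$-Cycle hypothesis} \cite{ancona} states that for every $\varepsilon>0$ there is a $k$ such that directed $k$-cycles cannot be detected in graphs with $M$ arcs in time $O(M^{2-\varepsilon})$. We use it for randomized algorithms.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item A local TGN that is complete with error $1/n$ on tie-free graphs needs memories of $\Omega(n\log n)$ bits. This holds with unlimited computation and shared randomness, even if every node has at most three events.
\item Under the $k$-Cycle hypothesis, no algorithm, local or not, is complete with error $1/3$ on tie-free graphs and runs in time $O(m\log c+(np)^{1-\varepsilon})$ for some $\varepsilon>0$.
\item If some algorithm is complete with error $1/3$ on all temporal graphs and runs in time polynomial in $m$ and $n$, then graph isomorphism is in $\mathsf{BPP}$.
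\end{enumerate}
\end{theorem}

For streams of polynomial length and error $1/n$, a word has $\Theta(\log n)$ bits. In this regime Theorems~\ref{thm:main} and~\ref{thm:lower} show that $\Theta(n\log n)$ bits per node are necessary and sufficient for completeness. In particular, PINT's table with one entry for each pair of nodes is of the right size, and no local sketch with polylogarithmically many bits per node can be complete.

\section{Conclusion}

A memory updated only at the endpoints of events can determine its whole causal past up to isomorphism, on every temporal graph. It needs a linear number of words per node, and the isomorphism problems that it must solve are bounded in number and size by functions of $n$ alone. For model design, the results suggest making positional updates nonlinear, breaking ties inside the memory while keeping the readout invariant, and caching pairwise information across repeated interactions. We leave open whether $O(n)$ words per node and a quasipolynomial one-time cost can be achieved together, and whether Corollary~\ref{cor:global} has an analogue that sees only the order of events at each node.

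\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}\label{ap:proofs}

\subsection{Tools and auxiliary lemmata}

We use three published algorithmic results.
\begin{itemize}[noitemsep]
\item A canonical labeling of an $N$-vertex graph can be computed in time $2^{(\log N)^{O(1)}}$ \cite{babai}. That is, the vertices can be numbered so that isomorphic graphs become equal.
\item Generators of the automorphism group of a graph can be found with polynomially many isomorphism tests \cite{mathon}.
\item From generators of a permutation group, one can compute its order and sample uniform elements in expected polynomial time \cite{seress}.
\end{itemize}
Overlays and the structures $X(s)$ have $O(n)$ elements and colored tuples of arity at most three, with colors from $[n]$ or $[n]^2$. The usual incidence encoding, with colors written in unary, turns them into graphs with $n^{O(1)}$ vertices. So the three results apply to them.

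\begin{lemma}[Pairs suffice]\label{lem:pairs}
Suppose $P(s)\cong P(s')$ and (I2) holds for $s,s'$. Then a bijection $\pi:V(s)\to V(s')$ is an isomorphism of pasts if and only if it carries $C(s)$ to $C(s')$.
\end{lemma}
\begin{proof}
Isomorphisms preserve colors by (I2). Conversely, if $\pi$ preserves colors, then by (I2) it agrees on any two nodes with some isomorphism. Each node feature, state and labeled arc involves at most two nodes. Hence $\pi$ preserves features and maps the states and arcs of $P(s)$ injectively into those of $P(s')$. The two pasts have equal size, so the map is onto.
\end{proof}

The next lemma is standard (cf.\ \cite{bcfls}).

\begin{lemma}[Few generators]\label{lem:few}
Let $G\le S_n$ and $K=\lceil\log_{4/3}(2n^2)\rceil$. With probability at least $1/2$, $K$ independent uniform elements of $G$ generate a subgroup with the same orbits on ordered pairs as $G$.
\end{lemma}
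\begin{proof}
For $H\le G$, let $D$ be the number of $H$-orbits on pairs minus the number of $G$-orbits. At least $D$ of the $H$-orbits fill at most half of their $G$-orbit. A uniform $g\in G$ moves a chosen point of such an orbit out of it with probability at least $1/2$. If $j$ orbits are merged with others when $g$ is added to $H$, the number of orbits drops by at least $j/2$. So the expected new value of $D$ is at most $3D/4$. Initially $D\le n^2$, and Markov's inequality finishes the proof.
\end{proof}

The following count is needed only for the last sentence of Theorem~\ref{thm:main}. It follows Pyber's method for enumerating subgroups \cite{pyber}.

\begin{lemma}[Few orbit partitions]\label{lem:count}
The subgroups of $S_n$ induce at most $2^{O(n\log n)}$ partitions of $[n]^2$ into orbits.
\end{lemma}
\begin{proof}
We use three facts. Every finite group is generated by a solvable subgroup and one further element \cite{ag}. The maximal solvable subgroups of $S_n$ form $2^{O(n)}$ conjugacy classes \cite{pyber}. A solvable subgroup of $S_n$ has order at most $24^{(n-1)/3}$ \cite{dixon}.

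Write $G=\langle S,g\rangle$, where $S$ lies in a maximal solvable subgroup $M$ of $S_n$. By Lemma~\ref{lem:few}, some $K=O(\log n)$ elements of $S$ generate the orbits of $S$ on pairs. Together with $g$ they generate the orbits of $G$. There are $2^{O(n)}n!$ choices for $M$, then $2^{O(nK)}$ choices for $K$ elements of $M$, and $n!$ choices for $g$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ceiling}: Pasts bound existing models}

\begin{proof}
Temporal walks from $u$ to $a$, with decreasing timestamps, correspond bijectively to paths from the last state of $u$ to $(a,0)$. The steps of the walk are the arcs with nonzero labels. An isomorphism of pasts therefore maps the temporal walks from the endpoints of one query to those of the other, by a single renaming of nodes that preserves features and timestamps. CAW's anonymized walks and PINT's walk counts are invariant under this renaming.

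The memory of an MP-TGN at a state is a function of the unfolding of its past. An isomorphism of $L$-layer pasts preserves the layer labels, so it matches the $L$-depth computation trees of the endpoints. It also restricts to an isomorphism on the past of every memory state in these trees. Matched tree vertices thus carry equal memories and equal positional features, and message passing returns equal embeddings.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}: Limitations of linear updates}

\begin{proof}
All node features are equal, and $v$ is isolated. We build the streams backwards: each new event is earlier than all previous ones. For a node $a$, let $F_a$ be the following polynomial in non-commuting variables $\alpha,\beta$. It is the sum, over all paths from the last state of $u$ to $(a,0)$, of the word with $\alpha$ for each $0$-arc and $\beta$ for each other arc. Then $r_{a\to u}=F_a(A,B)\,r_0$, and $a$ is in the past of $u$ exactly when $F_a\ne0$. In the empty stream $F_u=1$ and all other polynomials vanish. Prepending an event between $a$ and $b$ performs
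\begin{equation}\label{eq:prepend}
(F_a,F_b)\leftarrow(F_a\alpha+F_b\beta,\;F_b\alpha+F_a\beta).
\end{equation}

\textbf{Step 1:} Two nodes with equal features.

Prepend the events of a path $u=u_0,u_1,\dots,u_{L+1}$, in this order. Starting from $\{u_{L+1}\}$, double the current set $k+1$ times by letting each member meet a new node. With $N=2^k$, this gives $2N$ nodes $w_1,z_1,\dots,w_N,z_N$, whose polynomials are monomials of degree $L+k+2$.

Consider prepending a knockout tournament with $N$ seats and $k$ rounds, where the first player of each match advances. By Eq.~\eqref{eq:prepend}, the winner ends with $\sum_iF_{(i)}\mu_i$. Here $F_{(i)}$ is the polynomial of the player in seat $i$, and $\mu_i$ is a monomial of degree $k$ that depends only on $i$. Put $D_i=(F_{w_i}-F_{z_i})\mu_i$, which has degree $\ell=L+2k+2$.

Substitute $d\times d$ matrices of independent indeterminates for $\alpha$ and $\beta$. Each entry of a subset sum $\sum_{i\in I}D_i$ is then an integer polynomial of degree at most $\ell$ in $2d^2$ variables, with coefficients of absolute value at most $Nd^\ell$. The number of possible subset sums is at most
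\[
(2Nd^\ell+1)^{d^2(\ell+1)^{2d^2}}=2^{k^{O(1)}},
\]
for fixed $d$ and $L$. This is below $2^N$ when $k$ is large. So two subset sums coincide, and there is a nonzero $\epsilon\in\{-1,0,1\}^N$ with $\sum_i\epsilon_iD_i(A,B)=0$ for all $d\times d$ matrices $A,B$.

Now prepend two tournaments on disjoint sets of players. Their $i$-th seats hold $(w_i,z_i)$ if $\epsilon_i=1$, hold $(z_i,w_i)$ if $\epsilon_i=-1$, and hold two new nodes if $\epsilon_i=0$. The winners $a,b$ have nonzero polynomials, and $F_a(A,B)=F_b(A,B)$ for all $A,B$.

\textbf{Step 2:} The two streams.

Choose distinct $f,f'\notin\{a,b\}$ among the nodes $w_i,z_i$. Prepend two simultaneous events: $\{a,f\}$ and $\{b,f'\}$ in the first stream, and $\{a,f'\}$ and $\{b,f\}$ in the second.

In a tie-free past, a word of labels determines at most one path from the root, and isomorphisms preserve these words. The last two events add no node to the past. So every node of the past has a state that is reached by the same word in both streams, and an isomorphism would have to be the identity. But $(a,1)$ reads $f$ in one stream and $f'$ in the other. Hence the pasts are not isomorphic.

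All initial states have the same unfolding, so each state has the same unfolding in both streams. This gives item~1. By Eq.~\eqref{eq:prepend}, passing from one stream to the other exchanges the features of $a$ and $b$ and fixes all others. This gives item~2. Finally, $L$ layers involve only $v$ and $u_0,\dots,u_L$, whose events, memories and positional features agree in both streams. This gives item~3.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ties}: Limitations of equivariant features}

\begin{proof}
Take nodes $a_1,\dots,a_4,b_1,b_2,z_1,z_2,u,v$ with equal features. In the first graph, at time $1$, both $b_1$ and $z_1$ meet $a_1,a_2$, and both $b_2$ and $z_2$ meet $a_3,a_4$. At time $2$, $u$ meets $b_1,b_2$ and $v$ meets $z_1,z_2$. The second graph differs only in that $z_1$ meets $a_1,a_3$ and $z_2$ meets $a_2,a_4$.

The past of $u$ is the same in both graphs. The two pasts of $v$ differ by exchanging $a_2$ and $a_3$. The automorphisms of the past of $v$ are transitive on $a_1,\dots,a_4$, so by equivariance these four nodes have equal features relative to $v$. The exchange therefore leaves the memory of $v$ unchanged, and the query $(u,v,3)$ has the same embedding in both graphs. Its pasts are not isomorphic, since only in the first do an input of $(u,1)$ and an input of $(v,1)$ share two inputs.
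\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:glue} and~\ref{lem:rare}}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
An isomorphism maps the unique source $s$ to $s'$. It thus matches their inputs, preserving labels, and maps the DAG below each input onto the DAG below its image. Conversely, $P(s)$ consists of $s$, its outgoing arcs, and the union of the pasts $P(y)$. The injective map $(a,i)\mapsto(\pi(a),i)$ sends each $P(y)$ onto $P(y')$, and so sends one union onto the other. It sends $s_0$ to $s'_0$, hence $s$ to $s'$, and it matches their outgoing arcs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Put $\widehat G(s)=\Aut(s)\times\Sym([n]\setminus V(s))\le S_n$. Since $s_0$ is the only input with label $0$, every automorphism of $P(s)$ restricts to one of $P(s_0)$. Also $V(s_0)\subseteq V(s)$. Hence $\widehat G(s)\le\widehat G(s_0)$. At a critical state, either $V$ grows or $\widehat G$ becomes a proper subgroup. Along the states of one node, the first happens fewer than $n$ times and the second at most $\log_2n!$ times.
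\end{proof}

\subsection{Proof of Lemma~\ref{lem:correct}: Correctness}

\begin{proof}
The \emph{height} of a state is the length of a longest path in its past. We use induction on height, over the states of both runs.

[\emph{Base case}] For initial states, (I1) and (I2) are immediate.

[\emph{Induction step}] Assume the invariants for all states of smaller height. By Lemma~\ref{lem:pairs}, for such states $y,y'$ and any bijection $\pi:V(y)\to V(y')$,
\begin{equation}\label{eq:star}
\pi\text{ is an isomorphism }P(y)\to P(y')\iff h(y)=h(y')\text{ and $\pi$ carries $C(y)$ to $C(y')$}.
\end{equation}

\textbf{Step 1:} Test~\eqref{eq:test} succeeds exactly when $s$ is quiet.

If some input has $V(y)\not\subseteq V(s_0)$, then $s$ is critical, and the test fails because $o(s_0,y)=\infty$. So assume $V(s)=V(s_0)$. Let $G_0=\Aut(s_0)$. By \eqref{eq:star}, this is the group of color-preserving permutations of $C(s_0)$.

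To each input $y\ne s_0$ with label $e$, assign the triple $\tau(y)=(e,h(y),C(y))$, and let $\mathcal T(s)$ be the set of these triples. Distinct inputs have distinct triples. Indeed, if $\tau(y)=\tau(\tilde y)$, then by \eqref{eq:star} the identity is an isomorphism $P(y)\to P(\tilde y)$, which forces $y=\tilde y$.

The group $G_0$ acts on triples by transporting the coloring. By Lemma~\ref{lem:glue} and \eqref{eq:star}, $\Aut(s)$ is the stabilizer of the set $\mathcal T(s)$ in $G_0$. So $s$ is quiet exactly when $\mathcal T(s)$ is a union of $G_0$-orbits.

An isomorphism between the overlays of $(s_0,y)$ and $(s_0,\tilde y)$ is the same as an element of $G_0$ carrying $C(y)$ to $C(\tilde y)$. Hence two inputs have equal keys exactly when their triples lie in the same orbit. The orbit of $\tau(y)$ has size $o(s_0,y)$, unless it has more than $n$ elements, in which case $\mathcal T(s)$ cannot contain it. Thus the test says that every orbit meeting $\mathcal T(s)$ is contained in $\mathcal T(s)$, as required.

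Being initial, quiet or critical is invariant under isomorphism of pasts, and the three cases use different tags. It remains to compare two quiet states or two critical states.

\textbf{Step 2:} The invariants hold for quiet $s,s'$.

If $P(s)\cong P(s')$, then Lemma~\ref{lem:glue} and \eqref{eq:star} show that $h(s_0)=h(s'_0)$ and that corresponding inputs have equal keys. So $h(s)=h(s')$.

Conversely, suppose $h(s)=h(s')$. Then the keys agree and $h(s_0)=h(s'_0)$. Let $\pi$ be \emph{any} isomorphism $P(s_0)\to P(s'_0)$. Given an input $y\neq s_0$ of $s$, choose an input $y'$ of $s'$ with the same key, and an isomorphism $\rho$ between the two overlays. Then $\pi\rho^{-1}\in\Aut(s'_0)$, and
\[
\pi\cdot\tau(y)=(\pi\rho^{-1})\cdot\tau(y')\in\mathcal T(s'),
\]
because $\mathcal T(s')$ is a union of orbits. The sets $\mathcal T(s)$ and $\mathcal T(s')$ have equal size, so $\pi$ maps one onto the other. By \eqref{eq:star} and Lemma~\ref{lem:glue}, $\pi$ is an isomorphism $P(s)\to P(s')$. This proves (I1).

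It also shows that, when $P(s)\cong P(s')$, the isomorphisms $P(s)\to P(s')$ are exactly the isomorphisms $P(s_0)\to P(s'_0)$. Hence (I2) is inherited from $s_0,s'_0$.

\textbf{Step 3:} The invariants hold for critical $s,s'$.

If $\Lambda(s)\ne\Lambda(s')$, then the fingerprints differ, and the pasts are not isomorphic by Lemma~\ref{lem:glue}. If $\Lambda(s)=\Lambda(s')$, inputs have equal colors exactly when they have equal labels and fingerprints. By Lemma~\ref{lem:glue} and \eqref{eq:star}, the restrictions to $V(s)$ of the isomorphisms $X(s)\to X(s')$ are then exactly the isomorphisms $P(s)\to P(s')$. This proves (I1), and shows that the group $G$ in Eq.~\eqref{eq:critical} is $\Aut(s)$.

Suppose $P(s)\cong P(s')$. Since the labelings are canonical, $\psi=\kappa'^{-1}\kappa$ is an isomorphism. Let $O$ be the $\Aut(s)$-orbit of $(a,b)$ and $O'$ the $\Aut(s')$-orbit of $(a',b')$. Their colors are $\min\kappa(O)$ and $\min\kappa'(O')=\min\kappa(\psi^{-1}O')$. Both $O$ and $\psi^{-1}O'$ are $\Aut(s)$-orbits, so the colors agree exactly when $\psi O=O'$. Every isomorphism has the form $\psi g$ with $g\in\Aut(s)$, so this is (I2).

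\textbf{Step 4:} Queries.

Let $q,q'$ have inputs $(s,y)$ and $(s',y')$. By Lemma~\ref{lem:glue} and \eqref{eq:star}, $P(q)\cong P(q')$ exactly when $h(s)=h(s')$, $h(y)=h(y')$, and the overlays are isomorphic. These are the data hashed in Eq.~\eqref{eq:query}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Completeness on all temporal graphs}\label{ap:main}

\begin{proof}
\textbf{Step 1:} Error.

Two runs hash $O(m)$ strings. Each new string receives a fresh uniform word, so a collision has probability $O(m^2)2^{-w}$ for words of $w$ bits. This is at most $\delta$ for suitable $w=O(\log(m/\delta))$. Lemma~\ref{lem:correct} now gives completeness.

\textbf{Step 2:} Time.

Each node keeps a version number, which counts its uses of Eq.~\eqref{eq:critical}. By Lemmas~\ref{lem:rare} and~\ref{lem:correct}, this number is at most $N_0=n+\log_2n!$ unless a collision has occurred. We abort if it exceeds $N_0$. The cache entry of $u$ for $v$ holds $\gamma$, $o$, and the two version numbers for which they were computed. Its validity is checked in constant time, and it is recomputed at most $2N_0+1$ times. At most $p$ nodes ever read another node. So critical updates and cache refreshes together number $O(pN_0)=O(pn\log n)$. These are the exceptional steps.

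An exceptional step expands at most $n$ summaries, and computes canonical labelings and automorphism groups of structures of size $n^{O(1)}$. The number $o$ is a quotient of two group orders. A critical update also samples $g_1,\dots,g_K$ until they generate the orbits of $G$ on pairs. By Lemma~\ref{lem:few}, this takes at most two trials in expectation. Each exceptional step therefore takes expected time $2^{(\log n)^{O(1)}}$. Initializing the caches takes time $O(n^2)$.

All other work for a state with $j$ inputs consists of reading $j$ fingerprints and cache entries, sorting the keys, counting, and hashing. This takes time $O(j\log c)$. A quiet update leaves the summary in place. Updates at one timestamp are committed after all of them have been computed. A query with a valid cache entry takes constant time. The states have $O(m)$ inputs in total, which gives the term $O(m\log c)$.

\textbf{Step 3:} Memory.

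The cache takes $O(n)$ words, and the features \eqref{eq:features} take $O(n\log n)$ words. For the compressed version, note that a summary is determined by the set $V(s)$, the bijection $\kappa$, and the orbit partition of a permutation group on pairs. By Lemma~\ref{lem:count} there are $2^{O(n\log n)}$ possible summaries. We store an index into a fixed enumeration of them, which takes $O(n)$ words. Encoding and decoding by exhaustive search take time depending only on $n$, and occur only in exceptional steps.
\end{proof}

\paragraph{Explicit hash functions.} The random function can be replaced by a read-only table of $O(m)$ random words. Give level $2j$ to the string hashed for a state or query of height $j$. Give level $2j+1$ to an overlay if $j$ is the larger of the heights at which its two summaries were created. These heights are stored in the memories, and are determined by the isomorphism types of the pasts involved. The proof of Lemma~\ref{lem:correct} compares overlays only when the corresponding pasts are isomorphic, so it remains valid with a separate hash function for each level.

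Fix a prime field $\mathbb F$ and an independent uniform $\omega_j\in\mathbb F$ for each level $j$. At level $j$, map $(z_1,\dots,z_\ell)\in\mathbb F^\ell$ to $(j,\ \omega_j^\ell+\sum_iz_i\omega_j^{i-1})$. The strings that can occur at level $j$, counting overlays of all eligible pairs of states, are determined by the values $\omega_i$ with $i<j$. There are $O(m^2)$ such strings over all levels, each of length $n^{O(1)}$. Two distinct strings of one level collide with probability at most $n^{O(1)}/|\mathbb F|$. By a union bound, $|\mathbb F|=(nm/\delta)^{O(1)}$ suffices. The same replacement works for Theorem~\ref{thm:list}.

\subsection{Proof of Corollary~\ref{cor:global}: Completeness for the entire history}

\begin{proof}
Add an observer node that takes part only in one-way events. At the start it reads every node with feature $1$. Right after each timestamp $t$, it reads every node updated at $t$, with feature $t+1$. This adds $O(m)$ events. Run COIN, keeping the summary of the observer as an explicit table. Answer the query $(u,v,t)$ in constant time with $(h(s),C(s)(u,v))$, where $s$ is the current state of the observer.

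The past $P(s)$ contains every state created before $t$. The arc by which the observer reads a state records its creation time, and the other arcs with nonzero labels record the events. Thus the isomorphisms of the observers' pasts, restricted to the original nodes, are exactly the isomorphisms $\mathcal G(t)\to\mathcal G'(t')$. The claim follows from (I1), (I2) and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}: Completeness on tie-free graphs}

\begin{proof}
\textbf{Statement 1:} The network is complete.

Let $R(s,y)=\{(r_{a\to s},r_{a\to y}):a\in V(s)\cap V(y)\}$. These sets do not depend on the random parameters. Distinct sets give distinct bilinear forms in Eq.~\eqref{eq:gamma}, whose values agree with probability at most $2/|\mathbb F|$ over the field $\mathbb F$. Two runs use $O(m)$ such sets and hash $O(m)$ strings. So with probability at least $1-\delta$ there is no collision of either kind, which we now assume.

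The inputs of a state have distinct labels. By Lemma~\ref{lem:glue} and induction on height, every isomorphism $P(s)\to P(s')$ therefore preserves list positions. Isomorphic pasts thus have equal sets $R$ and equal fingerprints, and the same holds for queries.

For the converse, use induction on height. Initial states are immediate. Let $s,s'$ be non-initial with $h(s)=h(s')$. Their inputs are matched by label, matched inputs have isomorphic pasts, and $R(s,y)=R(s',y')$ for $y\neq s_0$. The length of the list of $s$ is the maximum of $|V(s_0)|$ and the first coordinates in the sets $R(s,y)$. So the two lists have equal length. Let $\pi$ be the position-preserving bijection between them.

On the prefix $V(s_0)$, the map $\pi$ is the position-preserving bijection onto $V(s'_0)$. On $V(y)$ it is the position-preserving bijection from the list of $y$ to that of $y'$, because $R(s,y)=R(s',y')$. These bijections are the isomorphisms of the input pasts, so Lemma~\ref{lem:glue} applies.

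For queries with inputs $(s,y)$ and $(s',y')$ and equal embeddings, we have isomorphisms $P(s)\to P(s')$ and $P(y)\to P(y')$. The equality $R(s,y)=R(s',y')$ says that together they define a bijection of the unions. Lemma~\ref{lem:glue} applies again.

\textbf{Statement 2:} The resource bounds hold.

Each node stores its list and the inverse array of positions. Lists only grow, so an earlier list is a prefix identified by its length. For each partner $v$, node $u$ stores how much of the list of $v$ it has already scanned, and scans only the rest at the next event.

Node $u$ also stores two lengths $i,j$ and the value of Eq.~\eqref{eq:gamma} for the prefixes of these lengths of the two lists. To increase $i$ by one, look up the position of the new entry in the list of $v$, and add one term if that position exists and is at most $j$. Increasing $j$ is symmetric. The lengths required by successive events and queries never decrease. Hence each ordered pair causes at most $3n$ steps of constant cost. Initializing the arrays of the nodes that occur costs $O(np)$. Sorting and hashing cost $O(m\log c)$.
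\end{proof}

\subsection{Proof of Theorem~\ref{thm:sine}: Completeness of sine features}

\begin{proof}
Isomorphic pasts clearly have equal embeddings. For the converse, define a \emph{term} to be a positive integer or a finite nonempty set of pairs $(e,S)$, where $e\ge0$ and $S$ is a term. For $a\in V(s)$, let $T(a,s)=x_a$ if $s$ is initial. Otherwise let
\[
T(a,s)=\{(e,T(a,y)): y\text{ is an input of $s$ with label $e$, and }a\in V(y)\}.
\]
Note that $r_{a\to s}=0$ if $a\notin V(s)$.

\textbf{Step 1:} The multiset $\multiset{T(a,q):a\in V(q)}$ determines $P(q)$ up to isomorphism.

The term $T(a,q)$ determines $x_a$ and the set $W(a,q)$ of label words of paths from $q$ to $(a,0)$. If $q,q'$ have equal multisets, there is thus a feature-preserving bijection $\pi$ with $W(a,q)=W(\pi(a),q')$. In a tie-free past, a word $w$ leads from $q$ to at most one state, and it leads to $(a,i)$ exactly when $w0^i\in W(a,q)$. So $w$ leads to $(a,i)$ in $P(q)$ exactly when it leads to $(\pi(a),i)$ in $P(q')$. Every state is reached by some word $w$, and its arc with label $e$, if present, ends at the state reached by $we$. Hence $\pi$ is an isomorphism.

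\textbf{Step 2:} Distinct terms give linearly independent functions.

Substitute the complex parameters $\theta_e=z^{e+1}$ and $\eta_x=\mathrm i z^x$, where $z\ge1$ is real. Since $\sin(\mathrm ig)=\mathrm i\sinh g$, we obtain $r_{a\to s}=\mathrm iE_{T(a,s)}(z)$, where
\[
E_T=\sinh g_T,\qquad g_x=z^x,\qquad g_T=\sum_{(e,S)\in T}z^{e+1}E_S\quad\text{for a set }T.
\]
By induction, $g_T\ge z$ and $E_T\ge\sinh z\ge1$. We claim that for distinct terms $T,T'$, one of $g_T-g_{T'}$ and $g_{T'}-g_T$ is at least $z/2$ for all large $z$. Since $\sinh(g+b)\ge\exp(b)\sinh g$ for $g,b\ge0$, the claim implies that one of $E_T,E_{T'}$ eventually exceeds the other by a factor of at least $\exp(z/2)$.

We prove the claim by induction on the larger depth of $T,T'$. We can write
\[
g_T-g_{T'}=p_0(z)+\sum_Sp_S(z)E_S,
\]
where $S$ ranges over finitely many distinct terms of smaller depth. The coefficients $p_0,p_S$ are integer polynomials without constant term, and they are not all zero. By the induction hypothesis and $E_S\ge\sinh z$, the functions $1$ and $E_S$ are eventually totally ordered, with ratios of at least $\exp(z/2)$. The largest of them with a nonzero coefficient therefore dominates the sum. That function is at least $1$, and its coefficient eventually has constant sign and absolute value at least $(1-o(1))z$. This proves the claim. The same domination shows that the functions $E_T$ are linearly independent.

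\textbf{Step 3:} Random real parameters.

Let $P(q)\not\cong P(q')$. The difference $h(q)-h(q')$ is an entire function of finitely many parameters. By Steps 1 and 2 it is not identically zero. Its restriction to real parameters is then a nonzero real-analytic function, whose zero set has measure zero. There are countably many pairs of finite pasts, so almost surely all non-isomorphic pairs are separated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Lower bounds}

\begin{proof}
All node features are equal in the three constructions.

\textbf{Statement 1:} Memories need $\Omega(n\log n)$ bits.

Let $k=\lfloor(n-1)/2\rfloor$, and take nodes $a_1,\dots,a_k,b_1,\dots,b_k,u$. For $\rho\in S_k$, define a tie-free graph $\mathcal G_\rho$ as follows. At time $1$, each $a_i$ meets $b_i$. At times $2,\dots,k+1$, the consecutive pairs of the sequence $b_{\rho(1)},\dots,b_{\rho(k)},u$ meet, in this order. Every node has at most three events.

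Let $q_{\rho,i}$ be the query $(u,a_i,k+2)$ in $\mathcal G_\rho$, asked as the only query of its stream. The longest path in its past from the root to $(a_i,0)$ runs along the chain to $(b_i,1)$. Renaming nodes shows that $P(q_{\rho,i})\cong P(q_{\mathrm{id},j})$ for $j=\rho^{-1}(i)$. For distinct $j$ the pasts $P(q_{\mathrm{id},j})$ are not isomorphic. Indeed, an isomorphism restricts to an automorphism of the past of $u$. That past is tie-free, so the automorphism is the identity, and it fixes every $a_j$.

Choose $\rho$ uniformly. Let $Z$ be the final memory of $u$, and let $R$ collect all random bits, which are independent of $\rho$. The memory of $a_i$ does not depend on $\rho$. So $(Z,R)$ determines $h(q_{\rho,i})$, and $R$ determines every $h(q_{\mathrm{id},j})$. Each of the $k$ comparisons of $h(q_{\rho,i})$ with these values errs with probability at most $1/n$. Hence $\rho^{-1}(i)$ can be recovered from $(Z,R)$ with probability at least $1/2$. Fano's inequality gives $H(\rho^{-1}(i)\mid Z,R)\le1+\frac12\log_2k$. Therefore
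\[
H(Z)\ge H(\rho)-H(\rho\mid Z,R)\ge\log_2k!-k-\tfrac k2\log_2k=\Omega(n\log n).
\]

\textbf{Statement 2:} The term $np$ cannot be improved polynomially.

Take a DAG with $O(M)$ vertices and arcs, and $O(M)$ pairs $(a,b)$ for which we must decide whether $a$ reaches $b$. Create nodes $a,a^\circ$ for each vertex, and two further nodes $w,w^\circ$. At time $1$, each $a$ meets $a^\circ$, and $w$ meets $w^\circ$. Then process the arcs in topological order of their tails. For an arc $a\to b$, a new relay node meets $a$ and then $b$, at two new times. The graph is tie-free.

A relay is in its initial state when it meets the tail, and is never used after meeting the head. So no information passes backwards along an arc. If $a$ reaches $b$, the final past of $b$ contains $a$ and $a^\circ$. Otherwise it contains neither.

At the end, query $(b,a^\circ)$ and $(b,w^\circ)$ for each given pair. If $a$ does not reach $b$, each of the two pasts consists of a root, the past of $b$, and a disjoint two-node past of the same type. They are then isomorphic. If $a$ reaches $b$, they have different numbers of nodes. Complete embeddings thus answer all the reachability questions. Here $n,m,p=O(M)$ and $c=2$, so the assumed running time is $O(M+M^{2-2\varepsilon})$.

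To detect a $k$-cycle in a digraph with $M$ arcs, use color-coding \cite{ayz}. Color the non-isolated vertices randomly with $\mathbb Z_k$, and keep only arcs from a color $j$ to color $j+1$. Split each vertex of color $0$ into a source and a sink. The result is a DAG. A path between the two copies of a vertex yields a $k$-cycle, and a given $k$-cycle yields such a path with probability at least $k^{-k}$. For each fixed $k$, a constant number of repetitions detects $k$-cycles in time $O(M+M^{2-2\varepsilon})$. This contradicts the hypothesis.

\textbf{Statement 3:} Ties encode graph isomorphism.

Given a static graph, let all its edges be events at time $1$. At time $2$, a new node $u$ meets every vertex. Query $(u,v,3)$ for a new isolated node $v$. The past of this query contains the state $(a,1)$ of every non-isolated vertex $a$, and the inputs of that state with nonzero labels are the initial states of the neighbors of $a$. Isolated vertices appear as initial states read by $u$. Two static graphs therefore give isomorphic pasts exactly when they are isomorphic.
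\end{proof}

\section{Additional related works}

\paragraph{Expressive power on temporal graphs.} The closest work is \cite{pint}, from which we take the question, the memory model, and the idea of keeping features of each node relative to each other node. Gao and Ribeiro \cite{gao} and Wa{\l}\k{e}ga and Rawson \cite{walega} compare ways of combining time with message passing on snapshots. Heeg et al.\ \cite{heeg} argue that isomorphism should preserve causal order and ignore timestamp values. Hiding timestamps from our features follows their view. TPNet \cite{tpnet} approximates temporal walk matrices by random projections, and aims at efficiency and not completeness. Madathil, Meeks and Roth \cite{lovasz} characterize temporal isomorphism through homomorphism counts from all temporal patterns. Random identifiers \cite{abboud,luo} make separation easy, but the resulting embeddings are invariant only in distribution. Our definition requires isomorphic links to receive equal embeddings in the same run and across runs. To our knowledge, no earlier online TGN was proved complete on all temporal graphs.

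\paragraph{Origins of the techniques.} Causal pasts come from distributed computing \cite{lamport}, and merging bounded summaries of overlapping pasts is the theme of Zielonka's theorem on asynchronous automata \cite{zielonka}. Processes have fixed names in those settings, whereas we work up to renaming. Sending only what has changed since two nodes last met is a known technique for vector clocks \cite{sk}. The terms $T(a,s)$ resemble the position trees used by Maziarz et al.\ \cite{alpha} to hash expressions up to renaming of bound variables. Passing from one separating parameter value to almost all values by analyticity follows \cite{amir,bravo}.

Lemma~\ref{lem:pairs} expresses that automorphism groups of pasts are 2-closed in the sense of Wielandt \cite{wielandt}. Our summaries encode canonical labeling cosets, which underlie static canonization \cite{bl,sw}, and descending subgroup chains are a basic tool of permutation group algorithms \cite{fhl}. What we add is their use in an online local memory. The chain of symmetry groups at a node bounds how often its summary changes, and the orbit-counting test \eqref{eq:test} handles every other update from cached pairwise data.

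\end{document}
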